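# An Explicit No-Gap Second-Order Condition for a Class of Infinite-Horizon Parabolic Control Problems with $L^2$-Ball Constraints and No Tikhonov Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite-horizon tracking problems for monotone semilinear parabolic equations without control cost. The data need not decay in time, and optimality is understood in the overtaking sense. For the constraint $\|u(t)\|_{L^2(\omega)}\le\gamma(t)$, we show that quadratic growth in the state is equivalent to the coercivity of an explicit quadratic form. This form is the Hessian of the Lagrangian on the non-extended critical cone, augmented by scalar variables attached to the ends of boundary arcs. The equivalence requires a continuous $\gamma$, an initial state in $H^1$, a target that is locally Hölder continuous in time, and one of three conditions at infinity. The first of these is automatic for decaying data. If $\omega$ has an extension property, as the whole domain does, the zeros of the switching function may be arbitrary on bounded time intervals. For a general measurable $\omega$ we assume that they are simple. We also prove that the sufficient conditions of Casas and Jork, for ball and box constraints, remain valid without decay and without these additional hypotheses.

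**Key words.** semilinear parabolic equation, infinite horizon, overtaking optimality, no-gap second-order conditions, singular arcs

**MSC codes.** 35K58, 49K20, 49K30

## 1. Introduction

This paper deals with second-order conditions for an infinite-horizon semilinear parabolic control problem whose cost has no Tikhonov term. For such costs, sufficient conditions are usually imposed on an extended cone of critical directions and yield quadratic growth in the state; see [4, 7]. Regularized infinite-horizon problems were analyzed in [6]. The work closest to ours is that of Casas and Jork [5]. They proved that coercivity on an extended cone $C^\tau_{\bar u}$, $\tau>0$, implies quadratic growth on an infinite horizon, for box constraints and for $L^2$-ball constraints, provided that the data and the control bounds decay. Since then, Khanh [12] has obtained an extended-cone sufficient condition for mixed constraints, and Fuica and Jork [11] have given criteria for verifying such conditions in elliptic problems.

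These results leave a gap, and it cannot be closed by adjusting $\tau$. Example 4.1 shows that, for ball constraints, quadratic growth can hold while the condition of [5] fails for every $\tau>0$. It also shows that the condition with $\tau=0$ can hold at a control that is not locally optimal.

We make three contributions.

1. Theorem 3.4, our main result, closes the gap for ball constraints. We take $\tau=0$ and add the variations that reverse the control near an end of a boundary arc. The resulting explicit form is coercive if and only if quadratic growth holds. We need some regularity in time (Assumption 2.3), a hypothesis $(\mathrm H_\omega)$ on the control region, and a hypothesis $(\mathrm H_\infty)$ at infinity. The last two are automatic for decaying data and $\omega=\Omega$. In that case every extremal is covered, including those with singular arcs, degenerate zeros, or accumulating switching times.
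2. We do not require decay of the data, so the cost may be infinite. Theorem 3.4 applies to eventually periodic extremals and to extremals that are uniformly transversal at infinity. Example 4.2 shows that it fails without $(\mathrm H_\infty)$.
3. Theorem 3.2 extends both sufficiency theorems of [5] to non-decaying data, with no additional hypothesis.

For box constraints we do not obtain a condition that is both necessary and sufficient.

Several of our tools have predecessors. Terms generated by switching times are classical for ordinary differential equations [2, 14]; see [1] for controls in a finite-dimensional ball. No-gap conditions for growth in $L^1$ at bang-bang controls of PDEs were obtained in [9, 18], under structural assumptions on the adjoint state. From [18] we take the idea of expanding the conjugate functional. Second-order expansions of the scalar $L^1$-norm on a Sobolev space appear in [8]. Caccioppoli estimates on the set where the adjoint state is not small were used in [11]. The main new steps are Lemma 3.7, which treats an arbitrary zero set of a Hilbert-space-valued switching function, and Lemma 3.8, which gives uniformity as $t\to\infty$.

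Section 2 contains the assumptions and the first-order conditions. The second-order results are proved in Section 3, and the examples are given in Section 4. Appendix A contains the parabolic estimates.

We now state the problem. Let $Q=\Omega\times(0,\infty)$, $Q_T=\Omega\times(0,T)$ and $Q_\omega=\omega\times(0,\infty)$, where $\omega\subset\Omega$ has positive measure. The state $y_u$ solves

$$
\partial_ty+Ay+f(y)=g+u\chi_\omega\ \text{ in }Q,\qquad \partial_{n_A}y=0\ \text{ on }\partial\Omega\times(0,\infty),\qquad y(0)=y_0. \tag{1.1}
$$

With $J_T(u)=\frac12\int_{Q_T}(y_u-y_d)^2\,dx\,dt$, we consider

$$
\text{(P)}\qquad \min_{u\in U^j}J_\infty(u)
$$

in the sense of Definition 2.4. Here $U^j$ consists of the measurable controls with $u(t)\in K^j(t)$ for a.a. $t$, where

$$
K^1(t)=\{v\in L^2(\omega):\|v\|_{L^2(\omega)}\le\gamma(t)\},\qquad
K^2(t)=\{v\in L^2(\omega):\alpha(\cdot,t)\le v\le\beta(\cdot,t)\}.
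$$

## 2. Assumptions and preliminary results

We write $H=L^2(\omega)$. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $H$, and a subscript $\Omega$, $Q$ or $Q_T$ indicates the corresponding $L^2$ space. The next two assumptions hold throughout.

**Assumption 2.1.** $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded connected Lipschitz domain. The operator $Ay=-\sum_{i,l}\partial_{x_l}(a_{il}\partial_{x_i}y)+a_0y$ has bounded measurable coefficients, $(a_{il})$ is symmetric and uniformly elliptic, and $0\le a_0\not\equiv0$. Moreover, $f\in C^2(\mathbb R)$, $f'\ge0$ and $f(0)=0$.

With the Neumann condition, $A$ is self-adjoint in $L^2(\Omega)$, and $A\ge\Lambda$ for some $\Lambda>0$. Its domain is denoted by $D(A)$. All equations below carry this boundary condition.

**Assumption 2.2.** Fix a finite $p\ge2$ with $p>4/(4-n)$, and set $[h]_p=\sup_{t\ge0}\|h\|_{L^p(t,t+1;L^2(\Omega))}$. We assume $[g]_p+[y_d]_p<\infty$ and $y_0\in L^\infty(\Omega)$. The function $\gamma:[0,\infty)\to(0,\infty)$ is measurable and bounded, and $\alpha\le\beta$ belong to $L^\infty(Q_\omega)$.

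We speak of *decaying data* if, as in [5], also $g,y_d\in L^2(Q)\cap L^p(0,\infty;L^2(\Omega))$, $\gamma\in L^1(0,\infty)$, and $\alpha,\beta\in L^2(Q_\omega)$. The following assumption is used only where stated.

**Assumption 2.3.** The function $\gamma$ is continuous, $y_0\in H^1(\Omega)$, and $y_d:[0,\infty)\to L^2(\Omega)$ is Hölder continuous on bounded intervals.

Equation (1.1) is uniquely solvable on every $Q_T$, by [5, Theorem 2.5] applied to truncated data. Lemma A.1 gives $y_u\in L^\infty(Q)$. Since $J_\infty$ may be infinite, we use overtaking optimality [3].

**Definition 2.4.** Let $\bar u\in U^j$ have state $\bar y$. Consider the inequality

$$
\liminf_{T\to\infty}\,[J_T(u)-J_T(\bar u)]\ge\frac\kappa2\|y_u-\bar y\|_Q^2\qquad\forall u\in U^j\text{ with }\|y_u-\bar y\|_{L^\infty(Q)}\le\varepsilon, \tag{2.1}
$$

whose right-hand side may be $+\infty$ if $\kappa>0$ and is zero if $\kappa=0$. We call $\bar u$ a *local solution* if (2.1) holds with $\kappa=0$ for some $\varepsilon>0$. It has *quadratic growth with constant $\kappa>0$* if (2.1) holds with this $\kappa$ for some $\varepsilon>0$.

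For decaying data these are the notions used in [5].

Fix $\bar u\in U^j$. Its adjoint state $\bar\varphi$ is the unique bounded solution of

$$
-\partial_t\bar\varphi+A\bar\varphi+f'(\bar y)\bar\varphi=\bar y-y_d\quad\text{in }Q; \tag{2.2}
$$

see Lemma A.2. The linearized state $z_v$ solves

$$
\partial_tz+Az+f'(\bar y)z=v\chi_\omega\quad\text{in }Q,\qquad z(0)=0. \tag{2.3}
$$

The *switching function* is $\sigma(t)=\bar\varphi(t)|_\omega\in H$. We set $\lambda(t)=\|\sigma(t)\|$, $b=\bar\varphi f''(\bar y)$, and

$$
B(z)=\int_Q(1-b)z^2\,dx\,dt,\qquad M_T(v)=2\int_0^T(\sigma,v)\,dt+\int_{Q_T}(1-b)z_v^2\,dx\,dt.
$$

**Lemma 2.5.** Let $u\in U^j$, $w=y_u-\bar y$, $z=z_{u-\bar u}$, and $\|w\|_{L^\infty(Q)}\le\varepsilon\le1$. For all $T<\infty$,

$$
\|w-z\|_{Q_T}\le C\varepsilon\|w\|_{Q_T},\qquad \|z(T)\|_\Omega\le C\varepsilon, \tag{2.4}
$$

$$
\big|2[J_T(u)-J_T(\bar u)]+2(\bar\varphi(T),w(T))_\Omega-M_T(u-\bar u)\big|\le\varrho(\varepsilon)\|w\|_{Q_T}^2. \tag{2.5}
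$$

Here $C$ and $\varrho$ do not depend on $u$ or $T$, and $\varrho(\varepsilon)\to0$ as $\varepsilon\to0$.

*Proof.* Put $R=f(y_u)-f(\bar y)-f'(\bar y)w$. Then $|R|\le C\varepsilon|w|$, and $w-z$ solves (2.3) with right-hand side $-R$. Hence (A.1) gives (2.4). Testing the equation for $w$ with $\bar\varphi$ yields

$$
J_T(u)-J_T(\bar u)=\int_0^T(\sigma,u-\bar u)\,dt+\int_{Q_T}\big(\tfrac12w^2-\bar\varphi R\big)\,dx\,dt-(\bar\varphi(T),w(T))_\Omega .
$$

Now (2.5) follows from (2.4) and the uniform continuity of $f''$ on bounded sets. ∎

If $u-\bar u$ vanishes for large $t$, then $w$ and $z$ decay exponentially, and we may let $T\to\infty$ in Lemma 2.5.

### 2.1. First-order necessary optimality conditions

We call $\bar u$ an *extremal* if

$$
(\sigma(t),v-\bar u(t))\ge0\qquad\forall v\in K^j(t),\ \text{for a.a. }t. \tag{2.6}
$$

Every local solution is an extremal. Indeed, let $u(t)$ minimize $(\sigma(t),\cdot)$ over $K^j(t)$ for $t<T$, and let $u=\bar u$ afterwards. Applying Lemma 2.5 to $\bar u+s(u-\bar u)$ and letting $s\to0$ gives $\int_0^T(\sigma,u-\bar u)\,dt\ge0$, which implies (2.6).

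For $j=2$, condition (2.6) means that $\bar\varphi(u-\bar u)\ge0$ a.e. in $Q_\omega$ for all $u\in U^2$. For $j=1$, set

$$
Z=\{t\ge0:\lambda(t)=0\},\qquad P=[0,\infty)\setminus Z,\qquad e=\sigma/\lambda\ \text{ on }P.
$$

Then (2.6) means that $\bar u=-\gamma e$ a.e. on $P$. We choose the representative for which this holds everywhere on $P$, and we call the components of $P$ *boundary arcs*. Expanding $\|u\|^2\le\|\bar u\|^2$ on $P$ gives

$$
2(\sigma,u-\bar u)\ge\frac\lambda\gamma\|u-\bar u\|^2\quad\text{for a.a. }t\text{ and all }u\in U^1. \tag{2.7}
$$

## 3. Second-order optimality conditions

Throughout this section $\bar u$ is an extremal. Let $\mathcal T$ be the cone of those $v\in L^2(Q_\omega)$ that vanish for large $t$ and satisfy the following conditions.

- For $j=1$: $\int_0^\infty\|v\|^2/\gamma\,dt<\infty$, and $(\bar u,v)\le0$ a.e. where $\|\bar u\|=\gamma$.
- For $j=2$: $v\ge0$ a.e. where $\bar u=\alpha$, and $v\le0$ a.e. where $\bar u=\beta$.

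We put $q(v)=\int_0^\infty\frac\lambda\gamma\|v\|^2dt$ for $j=1$, and $q=0$ for $j=2$. Then $B(z_v)+q(v)$ is the second derivative used in [5].

### 3.1. Localization in time

A failure of quadratic growth can always be detected by perturbations of bounded duration.

**Proposition 3.1.** Let $0<\kappa<\kappa'$, and suppose that $\bar u$ does not have quadratic growth with constant $\kappa$. Then there exist $L>0$, $T_k\ge0$, positive numbers $s_k\to0$, and functions $v_k$ vanishing outside $I_k=[T_k,T_k+L]$ such that

$$
\bar u+s_kv_k\in U^j,\qquad\|z_{v_k}\|_Q=1,\qquad d_k+B(z_{v_k})<\kappa',\quad\text{where } d_k=\frac2{s_k}\int_{I_k}(\sigma,v_k)\,dt. \tag{3.1}
$$

Moreover, $v_k\in\mathcal T$ and $0\le q(v_k)\le d_k\le C$.

*Proof.* The last assertion follows from (3.1), (2.6) and (2.7). Suppose that no such sequences exist. Then for each $L\ge1$ there is $s_L>0$ such that

$$
M_\infty(v)\ge\kappa'\|z_v\|_Q^2 \tag{3.2}
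$$

whenever $\bar u+v\in U^j$, $\|z_v\|_Q\le s_L$, and $v$ vanishes outside an interval of length $3L$. We deduce (2.1).

Let $u,w,z,\varepsilon$ be as in Lemma 2.5. Put $S_0=0$. For $l\ge1$, let $S_l$ minimize $\|z(t)\|_\Omega$ over $[(2l-1)L,2lL]$. Set $\rho_l=\|z(S_l)\|_\Omega$, let $\chi_l$ be the indicator of $(S_{l-1},S_l)$, and put $v_l=(u-\bar u)\chi_l$.

The function $z-z_{v_l}$ solves the homogeneous equation on $(S_{l-1},S_l)$, and $z_{v_l}$ solves it after $S_l$. By (A.1) and the choice of $S_l$,

$$
\|z_{v_l}-z\chi_l\|_Q^2\le C(\rho_{l-1}^2+\rho_l^2),\qquad \sum_{l=1}^N\rho_l^2\le\frac1L\|z\|_{Q_{S_N}}^2+\rho_N^2 .
$$

In particular $\|z_{v_l}\|_Q\le C\varepsilon\sqrt L$. Thus (3.2) applies to every $v_l$ if $\varepsilon$ is small in terms of $L$.

The form $B'=B-\kappa'\|\cdot\|_Q^2$ satisfies

$$
|B'(x)-B'(y)|\le CL^{-1/2}\|y\|_Q^2+CL^{1/2}\|x-y\|_Q^2.
$$

Given $T\ge3L$, choose $N$ with $S_N\le T<S_{N+1}$. We sum (3.2) over $v_1,\dots,v_N$ and replace $z_{v_l}$ by $z\chi_l$ using the last estimates. On $(S_N,T)$ we use (2.6). This gives

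$$
M_T(u-\bar u)\ge(\kappa'-CL^{-1/2})\|z\|_{Q_T}^2-C_L\max_{T-3L\le t\le T}\|z(t)\|_\Omega^2,
$$

with $C$ independent of $L$. Choose first $L$ large and then $\varepsilon$ small. Lemma 2.5 yields

$$
2[J_T(u)-J_T(\bar u)]\ge\kappa\|w\|_{Q_T}^2-C_L\max_{T-3L\le t\le T}\|z(t)\|_\Omega^2-C\|w(T)\|_\Omega .
$$

The last two terms are bounded, which proves (2.1) if $\|w\|_Q=\infty$. Otherwise $w,z\in L^2(Q)$, and these terms tend to zero by (A.4). So (2.1) holds in both cases, contrary to the hypothesis. ∎

### 3.2. Extended cones for box and ball constraints

For $\tau>0$, let $C^\tau_{\bar u}$ consist of the $v\in\mathcal T$ with $\int_0^\infty(\sigma,v)\,dt\le\tau\|z_v\|_{L^1(Q)}$. If $j=2$, we also require $v=0$ where $|\bar\varphi|>\tau$. These are the cones of [5], restricted to directions of bounded support. Consider the condition

$$
\exists\,\tau,\delta>0:\qquad B(z_v)+q(v)\ge\delta\|z_v\|_Q^2\quad\forall v\in C^\tau_{\bar u}. \tag{3.3}
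$$

The following result contains [5, Theorems 3.1 and 3.3].

**Theorem 3.2.** Let $j\in\{1,2\}$. Under Assumptions 2.1 and 2.2, an extremal satisfying (3.3) has quadratic growth with every constant $\kappa\in(0,\delta)$.

*Proof.* If not, apply Proposition 3.1 with $\kappa<\kappa'<\delta$. For $j=1$ put $\tilde v_k=v_k$. For $j=2$ put $\tilde v_k=v_k\chi_{\{|\bar\varphi|\le\tau\}}$ and $r_k=v_k-\tilde v_k$.

In the second case $\|r_k\|_{L^1}\le Cs_k$ and $\|r_k\|_{L^\infty}\le C/s_k$. Hence $|r_k(\cdot,T_k+\cdot)|\rightharpoonup0$ in $L^2(\omega\times(0,L))$. The map $h\mapsto\int_0^te^{-(t-s)A}h(s)\,ds$ is compact from $L^2(Q_L)$ to $L^2(Q)$, so (A.2) gives $\|z_{r_k}\|_Q\to0$.

In both cases, therefore, $\tilde z_k=z_{\tilde v_k}$ satisfies $\|\tilde z_k-z_{v_k}\|_Q\to0$. The functions $s_k\tilde v_k$ are bounded in $L^\infty(0,\infty;H)$ and $\|s_k\tilde z_k\|_Q\to0$. By (A.4), $s_k\|\tilde z_k\|_{L^\infty(Q)}\to0$. Since $\|\tilde z_k\|_Q^2\le\|\tilde z_k\|_{L^\infty}\|\tilde z_k\|_{L^1}$, we get $\|\tilde z_k\|_{L^1}/s_k\to\infty$.

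On the other hand, $\int(\sigma,\tilde v_k)\,dt\le Cs_k$. Thus $\tilde v_k\in C^\tau_{\bar u}$ for large $k$. Now (3.3) gives $d_k+B(z_{v_k})\ge\delta+o(1)$, which contradicts (3.1). ∎

### 3.3. Pointwise $L^2$-constraints: a condition without gap

From now on $j=1$ and Assumption 2.3 holds. By Lemma A.2, $\sigma\in C^1([0,\infty);H)$.

**Definition 3.3.** An *end* is a pair $i=(t_i,\epsilon_i)\in Z\times\{-1,1\}$ such that $t_i+\epsilon_ir\in P$ for all small $r>0$ and the limit

$$
\bar u_i=\lim_{r\downarrow0}\bar u(t_i+\epsilon_ir)
$$

exists in $H$. We set $\gamma_i=\gamma(t_i)$ and $m_i=\|\sigma'(t_i)\|\ge0$. The set of ends, which is at most countable, is denoted by $\mathcal E$.

Note that $\lambda(t_i+\epsilon_ir)=m_ir+o(r)$. Let $z_i$ vanish for $t<t_i$ and solve the homogeneous linearized equation for $t>t_i$, with $z_i(t_i)=-2\bar u_i\chi_\omega$. This is the first-order effect of replacing $\bar u$ by $-\bar u$ next to the end $i$.

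The critical cone is
$$C_{\bar u}=\{v\in\mathcal T:(\bar u,v)=0\text{ a.e. on }P\}.$$
Let $\mathcal C$ be the set of pairs $(v,h)$ with $v\in C_{\bar u}$ and $h=(h_i)_{i\in\mathcal E}$ nonnegative and finitely supported. For such a pair put $z_{v,h}=z_v+\sum_ih_iz_i$ and

$$
q(v,h)=\int_0^\infty\frac\lambda\gamma\|v\|^2dt+2\sum_{i\in\mathcal E}\gamma_im_ih_i^2,\qquad \mathcal S(v,h)=B(z_{v,h})+q(v,h).
$$

Our second-order condition is

$$
\exists\,\delta>0:\qquad\mathcal S(v,h)\ge\delta\|z_{v,h}\|_Q^2\quad\forall(v,h)\in\mathcal C. \tag{3.4}
$$

We say that $\omega$ has the *extension property* if there is a bounded linear operator $E:H\to L^2(\Omega)$ with $(E\psi)|_\omega=\psi$ such that $\phi\mapsto E(\phi|_\omega)$ is bounded on $D(A)$. This is trivial for $\omega=\Omega$. It also holds if $\omega$ is a Lipschitz domain with $\bar\omega\subset\Omega$ and the $a_{il}$ are Lipschitz near $\bar\omega$. In that case one uses interior $H^2$ regularity and multiplies Stein's extension [17, Chapter VI] by a cutoff.

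For sufficiency we use two hypotheses.

$(\mathrm H_\omega)$ Either $\omega$ has the extension property, or $\sigma$ and $\sigma'$ have no common zero.

$(\mathrm H_\infty)$ One of the following holds.

- (a) $b_\infty:=\lim_{T\to\infty}\operatorname{ess\,sup}_{\Omega\times(T,\infty)}b<1$.
- (b) The functions $\gamma,\bar u,\bar y,\bar\varphi$ are periodic in $t$, with a common period, on some interval $[T_0,\infty)$.
- (c) The functions $\gamma$ and $\sigma'$ are bounded and uniformly continuous, $\inf\gamma>0$, and $\liminf_{t\to\infty}(\|\sigma(t)\|+\|\sigma'(t)\|)>0$.

**Theorem 3.4.** Let Assumptions 2.1–2.3 hold, and let $\bar u\in U^1$ be an extremal.

1. If $\bar u$ is a local solution, then $\mathcal S\ge0$ on $\mathcal C$. If $\bar u$ has quadratic growth with constant $\kappa$, then (3.4) holds with $\delta=\kappa$.
2. Assume $(\mathrm H_\omega)$, $(\mathrm H_\infty)$ and (3.4). Then $\bar u$ has quadratic growth with every positive constant $\kappa<\min\{\delta,1\}$, where in case (a) we also require $\kappa<1-b_\infty$.

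Thus, under $(\mathrm H_\omega)$ and $(\mathrm H_\infty)$, quadratic growth is equivalent to (3.4). If $Z=\emptyset$ and (a) or (b) holds, then Assumption 2.3 and $(\mathrm H_\omega)$ can be omitted.

For decaying data, $\|\bar\varphi(t)\|_{L^\infty(\Omega)}\to0$ by [5, Lemma A.5], so $b_\infty=0$. This gives the following consequence.

**Corollary 3.5.** Let the data be decaying, let Assumption 2.3 hold, and let $\omega$ have the extension property. Then an arbitrary extremal in $U^1$ has quadratic growth if and only if it satisfies (3.4).

The finite-horizon error estimate [5, (4.2)] uses the second-order condition only through quadratic growth. In the setting of Corollary 3.5 it therefore holds under (3.4).

The proof of Theorem 3.4 works with adjoint variations. Let

$$
X=H^1(0,\infty;L^2(\Omega))\cap L^2(0,\infty;D(A)).
$$

For $\eta\in L^2(Q)$, let $\phi_\eta\in X$ solve (2.2) with right-hand side $\eta$; see Lemma A.2. Put $\psi_\eta=\phi_\eta|_\omega$. Integration by parts gives

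$$
(\eta,z_{v,h})_Q=\int_0^\infty(\psi_\eta,v)\,dt-2\sum_ih_i(\psi_\eta(t_i),\bar u_i) \tag{3.5}
$$

for all $v\in L^2(Q_\omega)$ and finitely supported $h$. For $s>0$ and $\xi\in H$ define

$$
F_s(t,\xi)=s^{-2}\big[\gamma(t)\|\sigma(t)+s\xi\|+(\bar u(t),\sigma(t)+s\xi)\big]\ge0.
$$

Suppose that $\bar u+sv\in U^1$ and that $v$ vanishes outside a bounded interval $I$. Then $-(\sigma+s\xi,sv)\le s^2F_s(t,\xi)$, and therefore

$$
-(\eta,z_v)_Q\le\frac1s\int_I(\sigma,v)\,dt+\int_IF_s(t,\psi_\eta(t))\,dt. \tag{3.6}
$$

For $t\in P$, write $\xi^\perp=\xi-(e,\xi)e$ and set $F_0(t,\xi)=\gamma\|\xi^\perp\|^2/(2\lambda)$. For $t\in Z$, set $F_0(t,\xi)=0$ if $\gamma\|\xi\|+(\bar u,\xi)=0$, and $F_0(t,\xi)=\infty$ otherwise. If $t\in P$ and $a=\lambda+s(e,\xi)>0$, then

$$
F_s(t,\xi)=\frac\gamma{s^2}\Big[\sqrt{a^2+s^2\|\xi^\perp\|^2}-a\Big]\le\frac\lambda aF_0(t,\xi). \tag{3.7}
$$

Finally, define

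$$
\Phi(\psi)=\int_0^\infty F_0(t,\psi(t))\,dt+\sum_{i\in\mathcal E}\Phi_i(\psi),\qquad
\Phi_i(\psi)=\sup_{r\ge0}\big\{2r(\psi(t_i),\bar u_i)-\gamma_im_ir^2\big\}.
$$

**Lemma 3.6.** Assume (3.4). There is $N>0$ such that, for each $z$ with $\|z\|_Q\le1$, some $\eta\in L^2(Q)$ satisfies

$$
\|\eta\|_Q\le N,\qquad\Phi(\psi_\eta)\le N,\qquad \delta\|z\|_Q^2-B(z)\le-2(\eta,z)_Q-2\Phi(\psi_\eta). \tag{3.8}
$$

*Proof.* Take $N>0$ with $2N\ge3\|1-\delta-b\|_{L^\infty(Q)}$, and set

$$
D(z)=\inf_{(v,h)\in\mathcal C}\big\{\tfrac12q(v,h)+N\|z_{v,h}-z\|_Q\big\}.
$$

This function is nonnegative, convex and $N$-Lipschitz on $L^2(Q)$.

For $\|z\|_Q\le1$ we have $2D(z)\ge\delta\|z\|_Q^2-B(z)$. For pairs with $\|z_{v,h}-z\|_Q\le1$ this follows from (3.4) and $\|z_{v,h}+z\|_Q\le3$. For the other pairs it follows from the choice of $N$.

Choose $-\eta\in\partial D(z)$, so that $\|\eta\|_Q\le N$. Since $\frac12q(v,h)\ge D(z_{v,h})$, we have

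$$
-(\eta,z_{v,h})_Q-\tfrac12q(v,h)\le-(\eta,z)_Q-D(z)\qquad\forall(v,h)\in\mathcal C.
$$

It remains to show that the supremum of the left-hand side is at least $\Phi(\psi)$, where $\psi=\psi_\eta$. For $k\in\mathbb N$, the function

$$
v=-\frac\gamma\lambda\psi^\perp\chi_{\{t<k,\ \lambda>1/k\}}-k\Big(\gamma\frac\psi{\|\psi\|}+\bar u\Big)\chi_{\{t<k,\ \lambda=0,\ \psi\ne0\}}
$$

belongs to $C_{\bar u}$. As $k\to\infty$, the quantity $-\int(\psi,v)\,dt-\frac12q(v)$ increases to $\int F_0(t,\psi)\,dt$. By (3.5), the supremum over $h$ adds $\sum_i\Phi_i(\psi)$. ∎

Given $\psi\in H^1(0,\infty;H)$, we call a continuous function $\theta:[0,\infty)\to[0,1]$ an *admissible cutoff* if its support is compact and contains no common zero of $\psi$, $\sigma$ and $\sigma'$.

**Lemma 3.7.** Let $\psi\in H^1(0,\infty;H)$ satisfy $\Phi(\psi)<\infty$, and let $\theta$ be an admissible cutoff. Then

$$
\limsup_{s\downarrow0}\int_0^\infty F_s(t,\theta(t)\psi(t))\,dt\le\Phi(\psi).
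$$

*Proof.* Let $K=\operatorname{supp}\theta$. Call an end $i$ *adverse* if $\gamma_i\psi(t_i)=\|\psi(t_i)\|\bar u_i$. If an adverse end has $\psi(t_i)\ne0$, then $\Phi_i(\psi)<\infty$ forces

$$
m_i>0,\qquad\Phi_i(\psi)=\gamma_i\|\psi(t_i)\|^2/m_i. \tag{3.9}
$$

Since $\theta$ is admissible, (3.9) also holds for ends with $t_i\in K$ and $\psi(t_i)=0$.

*Step 1: structure near a zero.* We claim that each $t_0\in K\cap Z$ has an interval neighborhood $O$ in $[0,\infty)$ with the following properties.

- (i) No adverse end is located in $O\setminus\{t_0\}$.
- (ii) $\lambda(t)\ge\frac12\|\sigma'(t_0)\|\,|t-t_0|$ on $O$.
- (iii) If $t\in O\cap P$ and $(e(t),\psi(t))<0$, then $(t_0,\operatorname{sign}(t-t_0))$ is an adverse end.

Property (ii) holds on every sufficiently small neighborhood. If $\psi(t_0)=0$, then $\sigma'(t_0)\ne0$. Thus $t_0$ is an isolated zero, each of its sides in $[0,\infty)$ is an adverse end, and the claim follows.

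Now let $\psi(t_0)\ne0$. Take a compact $O$ on which (ii) holds and $\psi\ne0$. By (3.9), each adverse end in $O$ contributes at least a fixed positive amount to $\Phi(\psi)$. There are thus finitely many, and we obtain (i) by shrinking $O$.

On $O\cap P$ put $c=(e,\psi/\|\psi\|)$. Since $F_0(t,\psi)=\gamma\|\psi\|^2(1-c^2)/(2\lambda)$, the function $(1-c^2)/\lambda$ is integrable on $O\cap P$. Let $G(x)=x-x^3/3$, which is strictly increasing on $[-1,1]$. From $\|e'\|\le\|\sigma'\|/\lambda$ we get

$$
|(G\circ c)'|\le\|\sigma'\|\frac{1-c^2}\lambda+\frac{\|\psi'\|}{\|\psi\|}\in L^1(O\cap P).
$$

Shrink $O$ once more so that $\int_{O\cap P}|(G\circ c)'|\,dt<2/3$.

Take $t\in O\cap P$ with $c(t)<0$. Let $t^*$ be the point of $Z$ between $t_0$ and $t$ that is closest to $t$. As we approach $t^*$ from the side of $t$, the function $G\circ c$ converges, and hence $c$ has a limit $c^*$. Since $\lambda$ is Lipschitz on $O$ and vanishes at $t^*$, the function $1/\lambda$ is not integrable on that side of $t^*$. Therefore $c^*=\pm1$.

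The value $c^*=1$ is impossible, because $G(1)-G(c(t))>2/3$. So $c^*=-1$, and $\bar u=-\gamma e$ converges in $H$ to $\gamma(t^*)\psi(t^*)/\|\psi(t^*)\|$. Thus this side of $t^*$ is an adverse end. By (i), $t^*=t_0$, which proves (iii).

*Step 2: passage to the limit.* Cover $K\cap Z$ by the relative interiors of finitely many such neighborhoods. On the rest of $K$, the function $\lambda$ has a positive lower bound. By (i), the set $\mathcal E_K$ of adverse ends located in $K$ is finite. For $R>0$ let

$$
V_s=\bigcup_{i\in\mathcal E_K}\{t_i+\epsilon_isr:0<r<R\}.
$$

By (ii), (iii) and (3.9), there is $c_0>0$, independent of $R$, with the following property. For small $s$, every $t\in(K\cap P)\setminus V_s$ satisfies $(e,\psi)\ge0$ or $\lambda\ge c_0Rs$. For large $R$, (3.7) then gives

$$
F_s(t,\theta\psi)\le(1-C/R)^{-1}F_0(t,\psi)\quad\text{on }(K\cap P)\setminus V_s.
$$

Moreover, $F_s(t,\theta\psi)=0$ outside $K$. It also vanishes a.e. on $Z$, because $F_0(t,\psi)$ is finite a.e.

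For $i\in\mathcal E_K$, put $\nu_i=\bar u_i/\gamma_i$ and $\ell_i=\theta(t_i)\|\psi(t_i)\|$, and substitute $t=t_i+\epsilon_isr$. As $s\to0$, we have $\sigma/s\to-m_ir\nu_i$, $\theta\psi\to\ell_i\nu_i$ and $\bar u\to\gamma_i\nu_i$, boundedly for $0<r<R$. The integral of $F_s$ over this part of $V_s$ therefore tends to

$$
2\gamma_i\int_0^R(\ell_i-m_ir)^+dr\le\frac{\gamma_i\ell_i^2}{m_i}\le\Phi_i(\psi).
$$

Adding these estimates and letting $R\to\infty$ completes the proof. ∎

As $t\to\infty$, the switching function may pass arbitrarily close to zero without vanishing. The next lemma shows that, under (c), the integral of $F_0$ then takes over the role of the terms $\Phi_i$.

**Lemma 3.8.** Assume (c). Let $I_k=[T_k,T_k+L]$ with $T_k\to\infty$, and let $s_k\to0$ be positive. Suppose that $\psi_k$ is bounded in $H^1(0,\infty;H)$ and that $\Phi(\psi_k)$ is bounded. Then

$$
\limsup_{k\to\infty}\Big[\int_{I_k}F_{s_k}(t,\psi_k(t))\,dt-\Phi(\psi_k)\Big]\le0.
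$$

*Proof.* We may pass to subsequences freely. The functions $\psi_k$ are uniformly bounded and uniformly Hölder continuous.

*Step 1: near-zeros.* Choose $\mu>0$ with $\lambda+\|\sigma'\|\ge2\mu$ for large $t$. Choose $r_0\in(0,\frac12)$ such that $\sigma'$ oscillates by at most $\mu/2$ on intervals of length $2r_0$. If $t'$ is large and $\lambda(t')\le\mu$, then

$$
\lambda(t)+\lambda(t')\ge\|\sigma(t)-\sigma(t')\|\ge\tfrac\mu2|t-t'|\quad\text{for }|t-t'|\le2r_0. \tag{3.10}
$$

By the Arzelà–Ascoli theorem, we may assume that $\lambda(T_k+\cdot)\to\lambda_*$ uniformly on $[-1,L+1]$. By (3.10), the zeros of $\lambda_*$ in $[0,L]$ are more than $2r_0$ apart.

For each such zero $t_*$, let $t_k$ minimize $\lambda$ on $T_k+[t_*-r_0,t_*+r_0]$, and put $\lambda_k=\lambda(t_k)$. Then $\lambda_k\to0$ and $t_k-T_k\to t_*$. For large $k$ the minimum is interior, so $\sigma(t_k)\perp\sigma'(t_k)$. On the same interval, (3.10) gives

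$$
\lambda(t)\ge\max\{\lambda_k,\tfrac\mu4|t-t_k|\}.
$$

Put $\nu_k=\sigma'(t_k)/\|\sigma'(t_k)\|$. We may assume that

$$
\|\sigma'(t_k)\|\to m>0,\qquad\gamma(t_k)\to\gamma_*,\qquad(\psi_k(t_k),\nu_k)\to\ell,\qquad\lambda_k/s_k\to\rho\in[0,\infty],
$$

and that either all $\lambda_k$ vanish or none does.

Fix a large $R$. For each zero $t_*$ with $\rho<\infty$, let $V_k=(t_k-Rs_k,t_k+Rs_k)$. On the remainder of $I_k$ we have $\lambda\ge\mu Rs_k/4$ for large $k$. There (3.7) gives

$$
F_{s_k}(t,\psi_k)\le(1-C/R)^{-1}F_0(t,\psi_k). \tag{3.11}
$$

*Step 2: the contribution of $V_k$.* Let $\rho<\infty$. For $s_k^{2/3}\le t-t_k\le s_k^{1/3}$ we have, uniformly,

$$
\sigma(t)=(t-t_k)(m\nu_k+o(1)),\qquad\psi_k(t)=\psi_k(t_k)+o(1).
$$

The integral of $1/\lambda$ over this interval tends to infinity, while that of $F_0(t,\psi_k)$ stays bounded. Hence

$$
\|\psi_k(t_k)-\ell\nu_k\|\to0. \tag{3.12}
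$$

Set $W(x)=\sqrt{\rho^2+x^2}$ and substitute $t=t_k+s_kr$. By orthogonality, (3.12) and dominated convergence,

$$
\lim_k\int_{V_k}F_{s_k}(t,\psi_k)\,dt=\gamma_*\int_{-R}^R\big[W(mr+\ell)-W(mr)-\ell W'(mr)\big]dr\le\frac{\gamma_*\ell^2}m. \tag{3.13}
$$

The inequality follows from Taylor's formula, since $W''$ is a nonnegative measure of total mass $2$.

Let $\Phi^k$ be the part of $\Phi(\psi_k)$ that comes from the integral over $V_k$ and from the ends located in $V_k$. If $\lambda_k=0$, the two ends at $t_k$ have $\bar u_i=\pm\gamma(t_k)\nu_k$, and their total contribution tends to $\gamma_*\ell^2/m$. If $\lambda_k>0$, substitute $t=t_k+\lambda_kr$. By (3.12),

$$
\lambda_kF_0(t,\psi_k(t))\to\frac{\gamma_*\ell^2}{2(1+m^2r^2)^{3/2}}
$$

for each $r$, and we apply Fatou's lemma on $|r|<R/\rho$, with $R/0=\infty$. In either case,

$$
\liminf_k\Phi^k\ge\frac{\gamma_*\ell^2}m\,\frac{mR}{\sqrt{\rho^2+m^2R^2}}. \tag{3.14}
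$$

We combine (3.11), (3.13) and (3.14), summing over the finitely many zeros. Since $\Phi(\psi_k)$ is bounded and the subsequence does not depend on $R$, the assertion follows as $R\to\infty$. ∎

**Proof of Theorem 3.4.** *Necessity.* Let $(v,h)\in\mathcal C$. For small $s>0$, the intervals $I_{i,s}=\{t_i+\epsilon_ir:0<r<sh_i\}$ are disjoint and contained in $P$. Define $u_s=-\bar u$ on their union $\Gamma_s$. Elsewhere, let $u_s(t)$ be the projection of $\bar u(t)+sv(t)$ onto $K^1(t)$.

Outside $\Gamma_s$, the quotient $(u_s-\bar u)/s$ is bounded in norm by $\|v\|$ and converges a.e. to $v$. On $I_{i,s}$ we use (3.5) and the embedding of $H^1(0,\infty;H)$ into the bounded $\frac12$-Hölder functions. They show that the linearized state generated by $-2\bar u\chi_{I_{i,s}}/s$ tends to $h_iz_i$ in $L^2(Q)$. Consequently $z_{u_s-\bar u}/s\to z_{v,h}$ in $L^2(Q)$.

Also $u_s-\bar u\to0$ in $L^p(0,\infty;H)$, so $y_{u_s}\to\bar y$ uniformly by (A.3). By (2.4), $(y_{u_s}-\bar y)/s\to z_{v,h}$ in $L^2(Q)$.

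On $P\setminus\Gamma_s$ we have $v\perp\bar u$, and hence

$$
(\sigma,u_s-\bar u)=\lambda\gamma\Big[1-\big(1+s^2\|v\|^2/\gamma^2\big)^{-1/2}\Big]\le\frac{s^2\lambda}{2\gamma}\|v\|^2.
$$

Furthermore,

$$
\int_{I_{i,s}}(\sigma,u_s-\bar u)\,dt=\int_{I_{i,s}}2\gamma\lambda\,dt=s^2\gamma_im_ih_i^2+o(s^2).
$$

Thus $\limsup_{s\to0}s^{-2}M_\infty(u_s-\bar u)\le\mathcal S(v,h)$. Inserting $u_s$ into (2.1) and using (2.5), we obtain $\mathcal S(v,h)\ge\kappa\|z_{v,h}\|_Q^2$. This includes the case $\kappa=0$.

*Sufficiency.* Suppose that growth fails for some $\kappa$ in the stated range. Choose a larger $\kappa'$ in that range, and take the sequences of Proposition 3.1. Write $z_k=z_{v_k}$. After passing to a subsequence, one of two cases occurs.

*Case I: $T_k$ is bounded.* We may assume that $d_k\to d$ and $z_k\rightharpoonup z$ in $L^2(Q)$, with $\|z\|_Q\le1$. Lemma A.3 and (3.1) give

$$
d+B(z)+1-\|z\|_Q^2\le\kappa'. \tag{3.15}
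$$

Choose $\eta$ for this $z$ by Lemma 3.6. By Lemma A.4, there are $\eta_l\to\eta$ with $\psi_{\eta_l}=\theta_l\psi_\eta$, where the $\theta_l$ are admissible cutoffs. From (3.6) and Lemma 3.7,

$$
-(\eta_l,z)_Q\le\frac d2+\limsup_k\int_0^\infty F_{s_k}(t,\theta_l\psi_\eta)\,dt\le\frac d2+\Phi(\psi_\eta).
$$

Let $l\to\infty$. Then (3.8) yields $d+B(z)\ge\delta\|z\|_Q^2$. Together with (3.15), this gives $\kappa'\ge\min\{\delta,1\}$, a contradiction.

*Case II: $T_k\to\infty$.* Under (a), $\liminf_kB(z_k)\ge1-b_\infty>\kappa'$, because $z_k$ vanishes before $T_k$. This contradicts (3.1).

Under (b), translate $v_k$ by a multiple of the period so that $T_k$ lies in the first period after $T_0$. This preserves (3.1), and we are in Case I.

Under (c), choose $\eta_k$ for $z_k$ by Lemma 3.6. The functions $\psi_{\eta_k}$ satisfy the hypotheses of Lemma 3.8. Hence (3.8) and (3.6) give

$$
\delta-B(z_k)\le d_k+2\Big[\int_{I_k}F_{s_k}(t,\psi_{\eta_k})\,dt-\Phi(\psi_{\eta_k})\Big]\le d_k+o(1).
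$$

This again contradicts (3.1).

Finally, let $Z=\emptyset$. Then there are no ends, Step 1 of Lemma 3.7 is void, and the second construction in Lemma A.4 applies. Under (a) or (b), no remaining step uses Assumption 2.3 or $(\mathrm H_\omega)$. ∎

## 4. Examples

Let $\Omega=\omega=(0,1)$, $Ay=-3y''+y$, $f(y)=e^y-1$, $y_0=0$, and $c=25/2$. Given smooth scalar functions $\sigma(t)$ and $\gamma(t)>0$, define

$$
\bar u=-\gamma\operatorname{sign}\sigma,\qquad g=-\bar u,\qquad y_d=\sigma'-2\sigma.
$$

For the choices below, Assumptions 2.1–2.3 hold, $\bar y=0$, $\bar\varphi=b=\sigma$, and $\bar u$ is an extremal.

Suppose that $\sigma\ne0$ a.e., and that $\sigma'\le c$ and $\gamma\le625$ wherever $\sigma>0$. For $v\in C_{\bar u}$, both $v(t)$ and $z_v(t)$ have zero mean. Since $3\pi^2+2>25$, the Poincaré and Young inequalities give

$$
\frac d{dt}\|z_v\|^2+25\|z_v\|^2\le\frac1{25}\|v\|^2.
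$$

Multiplying by $\sigma^+/25$ and integrating, we get $\int\sigma^+\|z_v\|^2dt\le\frac12\|z_v\|_Q^2+q(v)$. Therefore

$$
B(z_v)+q(v)\ge\tfrac12\|z_v\|_Q^2\qquad\forall v\in C_{\bar u}. \tag{4.1}
$$

**Example 4.1** (no choice of $\tau$ is exact). Take $\sigma=c(t-1)e^{1-t}$ and $\gamma=\gamma_1e^{1-t}$, with $0<\gamma_1\le625$. The data satisfy all assumptions of [5].

There are two ends, $(1,\pm1)$. Both have $m_i=c$, and $z_\pm=\pm2\gamma_1\zeta$, where $\zeta=e^{-2(t-1)}\chi_{\{t>1\}}$. We have $\|\zeta\|_Q^2=\frac14$ and $B(\zeta)=\frac14-\frac c{25}=-\frac14$. Functions of zero mean are orthogonal to constants, so

$$
\mathcal S(v,h)=B(z_v)+q(v)-\gamma_1^2(h_+-h_-)^2+25\gamma_1(h_+^2+h_-^2),
$$

$$
\|z_{v,h}\|_Q^2=\|z_v\|_Q^2+\gamma_1^2(h_+-h_-)^2.
$$

Recall that $h_\pm\ge0$. By (4.1) and Theorem 3.4, quadratic growth holds exactly when $\gamma_1<25$. For $\gamma_1>25$, the control $\bar u$ is not a local solution, although the Hessian of the Lagrangian is coercive on the critical cone.

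In contrast, (3.3) fails for every $\gamma_1$ and every $\tau>0$. To see this, let

$$
v_k(t)=\frac1{(t-1)\ln k}\,\chi_{(1+k^{-2},\,1+k^{-1})}(t).
$$

Then $v_k\in\mathcal T$, $z_{v_k}\to\zeta$ in $L^1(Q)\cap L^2(Q)$, and $\int(\sigma,v_k)\,dt\to0$. So $v_k\in C^\tau_{\bar u}$ for large $k$. But $q(v_k)=c/(\gamma_1\ln k)$, and hence $B(z_{v_k})+q(v_k)\to-\frac14$.

**Example 4.2** (the hypothesis at infinity is needed). Take $\gamma=1$ and $\sigma=c(\sin^2t+e^{-t})$. Then $Z=\emptyset$, and (4.1) is exactly (3.4).

Let $h_k=e^{-k\pi/2}$. Define $u_k=1$ on $(k\pi,k\pi+h_k)$ and $u_k=\bar u=-1$ elsewhere. Then $y_{u_k}\to\bar y$ uniformly, and $\int(\sigma,u_k-\bar u)\,dt=O(h_k^3)$. Also $z_{u_k-\bar u}(k\pi+r)/h_k\to2e^{-2r}$ in $L^2(0,\infty)$. It follows that

$$
\frac{M_\infty(u_k-\bar u)}{h_k^2}\to4\int_0^\infty(1-c\sin^2r)e^{-4r}dr=1-\frac c{10}=-\frac14.
$$

By Lemma 2.5, $\bar u$ is not a local solution. Thus (b) cannot be weakened to asymptotic periodicity, and the lower bound on $\|\sigma\|+\|\sigma'\|$ in (c) cannot be weakened to pointwise positivity.

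By comparison, $\gamma=1$ and $\sigma\equiv c$ satisfy (b) and (c). For these data Theorem 3.4 gives quadratic growth, although $J_\infty(\bar u)=\infty$ and $B$ is negative definite.

## Appendix A. Estimates for the state and adjoint equations

We use three standard results.

- The semigroup $e^{-tA}$ is positive and contractive in $L^\infty(\Omega)$, and $\|e^{-tA}\|_{L^2\to L^\infty}\le Ct^{-n/4}e^{-\Lambda t/2}$ [15, Chapters 4 and 6].
- If $\partial_tz+Az\in L^p(0,T;L^2(\Omega))$ and $z(0)=0$, then $z$ is Hölder continuous on $\bar Q_T$; see [10] and [13, §III.10].
- If $z(0)\in L^2(\Omega)$ and $\partial_tz+Az\in C^\vartheta([0,T];L^2(\Omega))$ with $0<\vartheta<1$, then $\partial_tz\in C^\vartheta([r,T];L^2(\Omega))$ for each $r>0$, with a bound in terms of these data [16, Theorem 4.3.5].

**Lemma A.1.** Let $\partial_tz+Az+az=h$, where $a\ge0$ is bounded on each $Q_T$ and $h\in L^2(Q_T)$ for all $T$. For $t\ge S$,

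$$
\|z(t)\|_\Omega\le e^{-\Lambda(t-S)}\|z(S)\|_\Omega+\int_S^te^{-\Lambda(t-s)}\|h(s)\|_\Omega\,ds, \tag{A.1}
$$

$$
|z(t)|\le e^{-(t-S)A}|z(S)|+\int_S^te^{-(t-s)A}|h(s)|\,ds, \tag{A.2}
$$

$$
\|z\|_{L^\infty(Q)}\le\|z(0)\|_{L^\infty(\Omega)}+C[h]_p. \tag{A.3}
$$

If $z(0)=0$ and $z,h$ are extended by zero to negative times, then for $0<r\le1$,

$$
\|z(t)\|_{L^\infty(\Omega)}\le Cr^{-\frac n4-\frac12}\|z\|_{L^2(\Omega\times(t-2,t))}+Cr^{1-\frac n4}\|h\|_{L^\infty(0,\infty;L^2(\Omega))}. \tag{A.4}
$$

*Proof.* Estimate (A.1) is the energy inequality, and (A.2) follows from the comparison principle. Since $np/(4(p-1))<1$, Hölder's inequality on unit intervals turns (A.2) into (A.3). For (A.4), use (A.2) with a point $S\in[t-2r,t-r]$ that minimizes $\|z(S)\|_\Omega$. ∎

**Lemma A.2.** Equation (2.2) has a unique bounded solution, and it is continuous on $\bar\Omega\times[0,\infty)$. Under Assumption 2.3 it belongs to $C^1([0,\infty);L^2(\Omega))$. Moreover, $-\partial_t+A+f'(\bar y)$ is an isomorphism from $X$ onto $L^2(Q)$.

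*Proof.* By Lemma A.1 with time reversed, the solutions on $(0,T)$ with zero terminal value are uniformly bounded and converge locally as $T\to\infty$. Estimate (A.1) also gives uniqueness. Continuity follows from the Hölder regularity quoted above, applied to $\bar\varphi$ times a cutoff in time.

Under Assumption 2.3, maximal $L^2$ regularity gives $\bar y,\bar\varphi\in H^1(0,T;L^2(\Omega))$ for every $T$. Both functions are bounded. Hence $\bar y-y_d-f'(\bar y)\bar\varphi$ is Hölder continuous from $[0,T]$ to $L^2(\Omega)$, and the third quoted result gives the $C^1$ regularity.

For a right-hand side $\eta\in L^2(Q)$, the same limit construction gives a solution with $\|\phi\|_Q\le\Lambda^{-1}\|\eta\|_Q$. Maximal regularity for the self-adjoint operator $A\ge\Lambda$ holds with constants independent of $T$, so $\|\phi\|_X\le C\|\eta\|_Q$. Uniqueness in $X$ follows from (A.1). ∎

**Lemma A.3.** Let $j=1$. Suppose that $v_k\in\mathcal T$ vanish for $t>T_*$, that $q(v_k)$ is bounded, and that $z_k=z_{v_k}\rightharpoonup z$ in $L^2(Q)$. Then $\int_Qbz_k^2\to\int_Qbz^2$.

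*Proof.* By (A.1), $\|z_k(t)\|_\Omega$ is nonincreasing for $t\ge T_*$. It is therefore bounded at $T_*+1$ and decays exponentially afterwards, uniformly in $k$. Since $|b|\le C|\bar\varphi|$, it suffices to prove strong $L^2$ convergence on each compact set $\{|\bar\varphi|\ge\rho,\ t\le T\}$ with $\rho>0$.

Take a smooth $\zeta$ that equals $1$ on this set and whose support $K$ in $\bar\Omega\times[0,\infty)$ is a compact subset of $\{\bar\varphi\ne0\}$. Let $\omega^*$ be the support of the measure $\chi_\omega\,dx$. If $(x,t)\in K$ and $x\in\omega^*$, then $\lambda(t)>0$ by the continuity of $\bar\varphi$. By compactness, $\lambda$ has a positive lower bound at such times. Hence

$$
\|\zeta v_k\|_{L^2(Q_\omega)}^2\le Cq(v_k)\le C.
$$

Testing (2.3) with $\zeta^2z_k$ and using Young's inequality gives

$$
\|\zeta\nabla z_k\|_Q^2\le C\big(\|z_k\|_Q^2+\|\zeta v_k\|_{L^2(Q_\omega)}^2\big).
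$$

Thus $\zeta^2z_k$ is bounded in $L^2(0,\infty;H^1(\Omega))$. By the equation, $\partial_t(\zeta^2z_k)$ is bounded in $L^2(0,\infty;H^1(\Omega)^*)$. These functions have a common bounded support, so the Aubin–Lions lemma gives $\zeta^2z_k\to\zeta^2z$ in $L^2(Q)$. ∎

**Lemma A.4.** Assume $(\mathrm H_\omega)$. For each $\eta\in L^2(Q)$ there are $\eta_l\to\eta$ in $L^2(Q)$ such that $\psi_{\eta_l}=\theta_l\psi_\eta$, where each $\theta_l$ is an admissible cutoff for $\psi_\eta$.

*Proof.* Write $\phi=\phi_\eta$ and $\psi=\psi_\eta$. By Lemma A.2, it suffices to find $\phi_l\to\phi$ in $X$ with $\phi_l|_\omega=\theta_l\psi$.

Suppose first that $\omega$ has the extension property, so that $E\psi\in X$. Set

$$
\theta_l=\min\{1,(l\|\psi\|-1)^+\},\qquad\phi_l=\phi-(1-\theta_l)E\psi.
$$

The support of $\theta_l$ lies in $\{\|\psi\|\ge1/l\}$, which is compact because $\psi(t)\to0$. By dominated convergence, $(1-\theta_l)E\psi\to0$ in $L^2(0,\infty;D(A))$. Furthermore,

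$$
\|\partial_t[(1-\theta_l)E\psi]\|_\Omega\le C\|\psi'\|\,\chi_{\{\|\psi\|\le2/l\}}.
$$

The right-hand side tends to zero in $L^2(0,\infty)$, since $\psi'=0$ a.e. on $\{\psi=0\}$.

If instead $\sigma$ and $\sigma'$ have no common zero, take $\theta_l(t)=\min\{1,(l-t)^+\}$ and $\phi_l=\theta_l\phi$. ∎

## References

[1] A. A. Agrachev and C. Biolo, *Optimality of broken extremals*, J. Dyn. Control Syst., 25 (2019).

[2] A. A. Agrachev, G. Stefani, and P. Zezza, *Strong optimality for a bang-bang trajectory*, SIAM J. Control Optim., 41 (2002).

[3] D. A. Carlson, A. Haurie, and A. Leizarowitz, *Infinite Horizon Optimal Control*, 2nd ed., Springer, 1991.

[4] E. Casas, *Second order analysis for bang-bang control problems of PDEs*, SIAM J. Control Optim., 50 (2012).

[5] E. Casas and N. Jork, *Second-order conditions for infinite-horizon semilinear parabolic control problems without Tikhonov regularization*, arXiv:2603.18745, 2026.

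[6] E. Casas and K. Kunisch, *Infinite horizon optimal control for a general class of semilinear parabolic equations*, Appl. Math. Optim., 88 (2023).

[7] E. Casas and M. Mateos, *Critical cones for sufficient second order conditions in PDE constrained optimization*, SIAM J. Optim., 30 (2020).

[8] C. Christof and C. Meyer, *Sensitivity analysis for a class of $H^1_0$-elliptic variational inequalities of the second kind*, Set-Valued Var. Anal., 27 (2019).

[9] C. Christof and G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim., 28 (2018).

[10] K. Disser, A. F. M. ter Elst, and J. Rehberg, *Hölder estimates for parabolic operators on domains with rough boundary*, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5), 17 (2017).

[11] F. Fuica and N. Jork, *On quantitative sufficient second-order optimality conditions for elliptic optimal control problems*, arXiv:2608.14525, 2026.

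[12] H. Khanh, *Regularity of Lagrange multipliers and second-order optimality conditions for infinite-horizon parabolic optimal control problems with mixed pointwise constraints*, arXiv:2612.34185, 2026.

[13] O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, *Linear and Quasilinear Equations of Parabolic Type*, AMS, 1968.

[14] N. P. Osmolovskii and H. Maurer, *Applications to Regular and Bang-Bang Control*, SIAM, 2012.

[15] E. M. Ouhabaz, *Analysis of Heat Equations on Domains*, Princeton University Press, 2005.

[16] A. Pazy, *Semigroups of Linear Operators and Applications to Partial Differential Equations*, Springer, 1983.

[17] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[18] D. Wachsmuth and G. Wachsmuth, *Second-order conditions for non-uniformly convex integrands: quadratic growth in $L^1$*, J. Nonsmooth Anal. Optim., 3 (2022).
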